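\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2.54cm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A direct proof that divergence decrease implies quantile improvement in black-box global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many black-box optimization methods repeatedly fit a sampling distribution to the best part of the previous one. Guilmeau, Chouzenoux, and Elvira proved that a step which lowers the Kullback-Leibler or R\'enyi divergence to this target improves a quantile of the objective. Their argument treats the two divergences separately and passes through an auxiliary expectation. We obtain the quantile improvement directly, in one line, from the fact that a power mean of order less than one lies between the minimum and the arithmetic mean. A second line recovers their bounds on the expectation. The quantile result now holds for every positive R\'enyi order, and with arbitrary ties in the objective.
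\end{abstract}

\noindent{\bf Keywords.} Black-box optimization, Quantile improvement, R\'enyi divergence, Power means.

\section{Introduction}

When a function $f$ is available only through its values, a common way to minimize it is to draw points from a proposal distribution, keep the best fraction $q$ of them, and adapt the proposal to the points that were kept. The cross-entropy method \cite{kroese2006} and information-geometric optimization (IGO) \cite{ollivier2017} follow this pattern. Their progress is naturally measured by the $q$-quantile of $f$ under the proposal.

In the infinite-population limit, this quantile was shown to be monotone along the IGO flow in \cite{ollivier2017}, and along maximum likelihood IGO steps of finite size in \cite{akimoto2013}. Convergence of the iterates is a separate question, for which we refer to \cite{kimura2026}. Guilmeau, Chouzenoux, and Elvira \cite{guilmeau2024} then found a criterion that does not depend on the update rule: it suffices that the new proposal be closer than the old one to a reweighted version of the old one. This is their main theorem, formed by Propositions 1 and 2 and Corollary 1 of \cite{guilmeau2024}. (Numbering and comments refer to the arXiv version throughout.)

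Their proof, the only one we know of, has two stages. The divergence decrease is first converted into an increase of an expected weight $J$. This takes one computation for the Kullback-Leibler (KL) divergence, and another for R\'enyi divergences of order $\alpha<1$, which requires weights in $\{0,1\}$. The increase of $J$ is then converted into a quantile improvement by \cite[Lemma 8]{akimoto2013} and its quantitative form \cite[Proposition 3]{guilmeau2024}.

This note makes two contributions.
\begin{itemize}
    \item We replace these four statements by one chain of inequalities, Equation \eqref{eq:chain}. It uses only that the target is at most $1/q$ times the old proposal, and that it vanishes where $f$ exceeds the old quantile. The quantity $J$ does not appear, and there are no cases to distinguish. The two results on $J$ follow together from a second chain, Equation \eqref{eq:chainJ}.
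    \item The shorter proof needs fewer hypotheses. Quantile improvement holds for all $\alpha>0$, and the weights need not lie in $\{0,1\}$. We show by an example that, in this generality, $J$ may decrease, so that the two-stage route is no longer available.
\end{itemize}

The ingredients are known. Our Lemma \ref{lemma:means} is the classical comparison of power means. For probability densities it reads $D_0\leq D_\alpha\leq D_\infty$, see \cite[Theorems 3, 4, and 6]{vanErven2014}. The bound it gives for the old proposal appears, for $\alpha\leq1$, in \cite[Proposition 4]{guilmeau2024}, where it serves to describe the target but is not used to prove improvement. That the weights vanish above the quantile was observed in the proof of \cite[Lemma 8]{akimoto2013}. Bounding an expected weight through Jensen's inequality is the expectation-maximization idea of Dayan and Hinton \cite{dayan1997}, see also \cite[Section 5]{akimoto2012}. Our own observation is that bounding the two divergences separately, one from above and one from below, already yields the sharp quantile bound.

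Section \ref{section:preliminary} fixes the notation. Section \ref{section:main} contains the proof, followed by a comparison with \cite{guilmeau2024}, including two misprints in the original statement that have to be corrected. Section \ref{section:conclusion} concludes.

\section{Preliminary notions}
\label{section:preliminary}

The setting is that of \cite{guilmeau2024}. Since no parametric structure is needed, we write $p_k$ and $p_{k+1}$ for two consecutive proposals.

\subsection{Problem setting and quantiles}

Let $(\mathbb{X},m)$ be a measure space, $f:\mathbb{X}\to\mathbb{R}$ a measurable objective, and $p_k,p_{k+1}$ probability densities with respect to $m$. For $j\in\{k,k+1\}$, set
\begin{equation*}
    F_j(u)=\mathbb{P}_{p_j}[f\leq u],\qquad F_j(u^-)=\mathbb{P}_{p_j}[f<u],\qquad F_j^{-1}(v)=\inf\{u\in\mathbb{R}: F_j(u)\geq v\}.
\end{equation*}
Given $q\in(0,1)$, let $Q_j$ be the largest $q$-quantile of $f$ under $p_j$, that is, the largest $u$ such that $F_j(u^-)\leq q\leq F_j(u)$. Equivalently,
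\begin{equation}
    \label{eq:quantile}
    Q_j=\max\{u\in\mathbb{R}: F_j(u^-)\leq q\}.
\end{equation}
Indeed, this maximum $u^*$ exists by left continuity, and $F_j(u^*)=\lim_{u\downarrow u^*}F_j(u^-)\geq q$.

\subsection{The target and the divergence-decrease condition}

Let $w:[0,1]\to\mathbb{R}_+$ be non-increasing, with $Z_w=\int_0^1w(u)du>0$. The weight $W(x)$ of a point $x$ is the average of $w$ over the interval $[F_k(f(x)^-),F_k(f(x))]$, understood as the value of $w$ when the interval is a single point \cite{ollivier2017}. The target and the expected weight of the new proposal are
\begin{equation*}
    \pi=\frac{Wp_k}{Z_w},\qquad J=\int Wp_{k+1}\,dm.
\end{equation*}
In \cite{guilmeau2024}, they are denoted by $\pi_{\theta_k}^f$ and $J(\theta_{k+1}|\theta_k)$. The target is a probability density.\footnote{If $U$ is uniform on $(0,1)$, then $Y=F_k^{-1}(U)$ has the law of $f$ under $p_k$, and $W(x)=\mathbb{E}[w(U)\mid Y=f(x)]$. Hence $\int Wp_k\,dm=\mathbb{E}[w(U)]=Z_w$.} Keeping the best fraction $q$ of the points corresponds to $w=\mathbf{1}_{[0,q]}$, for which $Z_w=q$.

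Fix $\alpha\in(0,+\infty)$. For an integrable function $g\geq0$, let $M(g)$ be the power mean of order $1-\alpha$ of the ratio $g/\pi$ under $\pi$:
\begin{equation*}
    M(g)=
    \begin{cases}
        \left(\mathbb{E}_\pi\left[(g/\pi)^{1-\alpha}\right]\right)^{1/(1-\alpha)} &\text{if }\alpha\neq1,\\
        \exp\left(\mathbb{E}_\pi[\ln(g/\pi)]\right) &\text{if }\alpha=1.
    \end{cases}
\end{equation*}
Powers, logarithm, and exponential are extended by continuity to the endpoints of their domains. When $g$ is a probability density, $D_\alpha(\pi,g)=-\ln M(g)$ is by definition the R\'enyi divergence of order $\alpha$, and the KL divergence if $\alpha=1$. The divergence-decrease condition of \cite{guilmeau2024}, with $\Delta\in\mathbb{R}$, is
\begin{equation}
    \label{eq:decrease}
    D_\alpha(\pi,p_{k+1})+\Delta\leq D_\alpha(\pi,p_k),\qquad\text{that is,}\qquad e^\Delta M(p_k)\leq M(p_{k+1}).
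\end{equation}

\section{A direct proof of quantile improvement}
\label{section:main}

\subsection{Main result}

The only inequality we need is the following.

\begin{lemma}
    \label{lemma:means}
    If $g$ is integrable and $g\geq c\pi$ for a constant $c\geq0$, then $c\leq M(g)\leq\int_{\{\pi>0\}}g\,dm$.
\end{lemma}

\begin{proof}
    The ratio $g/\pi$ is at least $c$, hence so is its power mean. By Jensen's inequality, a power mean of order less than one is at most the arithmetic mean, which is $\mathbb{E}_\pi[g/\pi]=\int_{\{\pi>0\}}g\,dm$.
\end{proof}

We apply the lower bound to the old proposal and the upper bound to the new one.

\begin{proposition}
    \label{prop:main}
    Let \eqref{eq:decrease} hold for some $\alpha>0$ and $\Delta\in\mathbb{R}$.
    \begin{itemize}
        \item[$(i)$] If $w=\mathbf{1}_{[0,q]}$, then $F_{k+1}(Q_k)\geq e^\Delta q$.
        \item[$(ii)$] For any $w$, if $\alpha=1$ or if $W$ takes values in $\{0,1\}$, then $J\geq e^\Delta Z_w$.
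    \end{itemize}
\end{proposition}

\begin{proof}
    $(i)$ Since $W\leq1$, we have $p_k\geq q\pi$. If $f(x)>Q_k$, then $F_k(f(x)^-)>q$ by \eqref{eq:quantile}, so $W(x)=0$. Thus $\{\pi>0\}\subset\{f\leq Q_k\}$, and Lemma \ref{lemma:means} gives
    \begin{equation}
        \label{eq:chain}
        e^\Delta q\;\leq\;e^\Delta M(p_k)\;\leq\;M(p_{k+1})\;\leq\;F_{k+1}(Q_k).
    \end{equation}

    $(ii)$ We have $M(Wg)=\kappa M(g)$ with $\kappa>0$ independent of $g$. For weights in $\{0,1\}$, $\kappa=1$, because $W=1$ on $\{\pi>0\}$. For $\alpha=1$, $\ln\kappa=\mathbb{E}_\pi[\ln W]=\mathbb{E}_{p_k}[W\ln W]/Z_w$, which is finite because $0\leq W\leq w(0)$. Multiplying \eqref{eq:decrease} by $\kappa$, and using $Wp_k=Z_w\pi$ and Lemma \ref{lemma:means}, we get
    \begin{equation}
        \label{eq:chainJ}
        e^\Delta Z_w\;=\;e^\Delta M(Wp_k)\;\leq\;M(Wp_{k+1})\;\leq\;J,
    \end{equation}
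    as claimed.
\end{proof}

Point $(i)$ says that the new proposal gives mass at least $e^\Delta q$ to the points that are as good as the old quantile. Each of the four conclusions of \cite[Corollary 1]{guilmeau2024} can be read off from this.

\begin{corollary}
    \label{cor:quantile}
    Let $w=\mathbf{1}_{[0,q]}$, and let \eqref{eq:decrease} hold for some $\alpha>0$ and $\Delta\in\mathbb{R}$.
    \begin{itemize}
        \item[$(i)$] If $\Delta>0$, then $Q_{k+1}\leq Q_k$.
        \item[$(ii)$] If $\Delta>0$ and $\mathbb{P}_{p_{k+1}}[f=Q_k]=0$, then $Q_{k+1}<Q_k$.
        \item[$(iii)$] We have $Q_k\geq F_{k+1}^{-1}(e^\Delta q)$. If $F_{k+1}$ is continuous, this reads $Q_k\geq F_{k+1}^{-1}\left(e^\Delta F_{k+1}(Q_{k+1})\right)$.
        \item[$(iv)$] If $F_{k+1}$ is $\mathcal{C}^1$ near $Q_{k+1}$ and $F_{k+1}'(Q_{k+1})\neq0$, then $(F_{k+1}^{-1})'(q)>0$ and
        \begin{equation*}
            Q_k\geq Q_{k+1}+q\Delta\,(F_{k+1}^{-1})'(q)+o(\Delta)\qquad\text{as }\Delta\to0,
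        \end{equation*}
        with a remainder that depends only on $\Delta$, $q$, and $F_{k+1}$.
    \end{itemize}
\end{corollary}

\begin{proof}
    If $\Delta>0$, then $\mathbb{P}_{p_{k+1}}[f<Q_{k+1}]\leq q<\mathbb{P}_{p_{k+1}}[f\leq Q_k]$ by \eqref{eq:quantile} and \eqref{eq:chain}. This excludes $Q_k<Q_{k+1}$, and allows $Q_k=Q_{k+1}$ only if $\mathbb{P}_{p_{k+1}}[f=Q_k]>0$, which proves $(i)$ and $(ii)$. Point $(iii)$ is \eqref{eq:chain} combined with the definition of $F_{k+1}^{-1}$, and continuity at $Q_{k+1}$ forces $F_{k+1}(Q_{k+1})=q$. In $(iv)$, the inverse function theorem shows that $F_{k+1}^{-1}$ is $\mathcal{C}^1$ near $q$, with value $Q_{k+1}$ and positive derivative at $q$. Expanding $(iii)$ to first order in $\Delta$ gives the result.
\end{proof}

\begin{remark}
    The proof of Proposition \ref{prop:main} $(ii)$ does not use that $W$ is rank-based. It applies to any weight $W\geq0$, such as $\phi\circ f$ in \cite[Remark 1]{guilmeau2024}, with $\int Wp_k\,dm\in(0,+\infty)$ in place of $Z_w$. Boundedness of $W$ can be replaced by $D_1(\pi,p_k)<+\infty$, which keeps $\kappa$ finite. If $J=+\infty$, there is nothing to prove.
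\end{remark}

\subsection{Discussion}

The proof is complete. We now compare the statements with those of \cite{guilmeau2024}.

\subsubsection{Relation to the original statements}

Proposition \ref{prop:main} $(ii)$ contains \cite[Propositions 1 and 2]{guilmeau2024}. Corollary \ref{cor:quantile} contains \cite[Corollary 1]{guilmeau2024} point by point, up to the misprints discussed in Section \ref{sec:sharp}. Note that, under the assumptions made there, $F_{k+1}^{-1}$ is the ordinary inverse. We have dropped the restriction $\alpha\leq1$ and the condition that $W$ take values in $\{0,1\}$, and the first bound in $(iii)$ needs no regularity.

The intermediate results of the original proof were not used, but they can be recovered. Since $W\leq\mathbf{1}_{\{f\leq Q_k\}}$ when $w=\mathbf{1}_{[0,q]}$, their hypothesis $J\geq e^\Delta q$ also implies $F_{k+1}(Q_k)\geq e^\Delta q$, which is all that the proof of Corollary \ref{cor:quantile} needs. Sections 3.2 to 3.4 of \cite{guilmeau2024} are concerned with checking \eqref{eq:decrease} for particular algorithms, and we do not revisit them.

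\subsubsection{Ties in the objective}

On a discrete space, the level set $\{f=Q_k\}$ typically has a weight strictly between $0$ and $1$. A R\'enyi divergence decrease then need not increase $J$. Take $\mathbb{X}=\{1,2,3\}$ with the counting measure, $f(x)=x$, $w=\mathbf{1}_{[0,1/5]}$, $\alpha=1/2$, and
\begin{equation*}
    p_k=\tfrac{1}{10}(1,4,5),\qquad p_{k+1}=\tfrac{1}{26}(1,16,9).
\end{equation*}
Then $W=(1,\frac14,0)$, $\pi=(\frac12,\frac12,0)$, and $M(g)=\frac12\big(\sqrt{g(1)}+\sqrt{g(2)}\big)^2$. We find $M(p_k)=\frac{9}{20}<\frac{25}{52}=M(p_{k+1})$, so \eqref{eq:decrease} holds with some $\Delta>0$ and Corollary \ref{cor:quantile} applies. Yet $J=\frac{5}{26}<\frac15=Z_w$. Hence Corollary \ref{cor:quantile} cannot be proved by first showing that $J$ increases.

\subsubsection{Sharpness, and two misprints}
\label{sec:sharp}

Take $\mathbb{X}=[0,1]$ with the Lebesgue measure, $f(x)=(x-1)^3$, $q=1/2$, and $w=\mathbf{1}_{[0,q]}$. For $\Delta<\ln2$, set $t=e^\Delta/2$. Let $p_{k+1}$ be uniform, and let $p_k$ spread mass $1/2$ uniformly on each of $[0,t]$ and $(t,1]$. Then $W=\mathbf{1}_{[0,t]}$, and on $[0,t]$ we have $p_k/\pi=1/2$ and $p_{k+1}/\pi=t$. Moreover, $Q_k=f(t)$ and $F_{k+1}(Q_k)=J=t$. Thus \eqref{eq:decrease}, \eqref{eq:chain}, and \eqref{eq:chainJ} are equalities for every $\alpha$. Since $F_{k+1}^{-1}=f$ on $(0,1]$, we also have
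\begin{equation}
    \label{eq:sharp}
    Q_k=F_{k+1}^{-1}(e^\Delta q)=Q_{k+1}+\tfrac38\Delta-\tfrac{3}{16}\Delta^2+O(\Delta^3),\qquad q\,(F_{k+1}^{-1})'(q)=\tfrac38.
\end{equation}
This example settles the two places where Corollary \ref{cor:quantile} departs from the printed statement.

First, the remainder in \cite[Equation (13)]{guilmeau2024} is written $o(\Delta^2)$. By \eqref{eq:sharp}, this fails even when $F_{k+1}$ is smooth near $Q_{k+1}$. The first-order expansion made there gives $o(\Delta)$, as in our point $(iv)$.

Second, for $\alpha\in(0,1)$, the hypothesis of \cite[Corollary 1]{guilmeau2024} is printed with the arguments exchanged, as $D_\alpha(p_{k+1},\pi)+\Delta_k\leq D_\alpha(p_k,\pi)$, whereas its proof relies on the order in \eqref{eq:decrease}. Our results cover this reading too. By definition, $D_\alpha(p,\pi)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(\pi,p)$, so the printed hypothesis is \eqref{eq:decrease} at order $1-\alpha$ with $\Delta=\frac{1-\alpha}{\alpha}\Delta_k$. Points $(i)$ and $(ii)$ therefore hold unchanged, and points $(iii)$ and $(iv)$ hold with this value of $\Delta$. The factor cannot be omitted: if $\alpha>1/2$ and $\Delta>0$ is small, then $\Delta_k>\Delta$, and \eqref{eq:sharp} contradicts both bounds with $\Delta_k$ in place of $\Delta$.

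\section{Conclusion and perspectives}
\label{section:conclusion}

With truncation weights, the old proposal is always within divergence $\ln(1/q)$ of the target, and any proposal strictly within that radius gives mass greater than $q$ to $\{f\leq Q_k\}$. These two facts account for the quantile improvement theorem of \cite{guilmeau2024}, for all R\'enyi orders and on any search space.

They also show that the single test $D_\alpha(\pi,p_{k+1})<\ln(1/q)$ guarantees $Q_{k+1}\leq Q_k$, whether or not the divergence has decreased. Since the threshold is a known constant, it may be worth investigating whether this test can be used to accept or reject steps when only finitely many samples are available.

\end{document}
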